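# Nearly Matching Step Bounds for Relaxed Modulus-Based Methods on Every Irreducible M-Matrix

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study how fast a relaxed modulus-based method can solve linear complementarity problems with one given matrix $A$. The relaxed matrices may be dense and may vary from step to step, and all earlier iterates may be reused. The coefficients may depend on $A$, but not on the right-hand side or the iterates. Let $\eta$ be the spectral radius of $\mathrm{diag}(A^{-1})^{-1}A^{-1}$ and let $\varrho$ be the Jacobi spectral radius. For every irreducible nonsingular $M$-matrix, we prove that the least number of steps that halves a diagonally weighted residual, for all right-hand sides and starting points, lies between $\sqrt\eta/12$ and $84\sqrt\eta\,\log_2^2(4/(1-\varrho))$. The upper bound comes from an explicit, globally convergent method. For the obstacle problem on a grid with $m$ points per side, the optimal number of steps that halves the Euclidean residual has exact order $\sqrt m$ in one dimension, $m/\sqrt{\log m}$ in two dimensions, and $m$ in each higher dimension.

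**Keywords:** linear complementarity problem; modulus-based method; relaxed matrix; optimal parameters; lower bound

**MSC:** 90C33; 65F10; 65Y20

## 1. Introduction

Given $A\in\mathbb R^{n\times n}$ and $q\in\mathbb R^n$, the linear complementarity problem LCP$(q,A)$ asks for $z\in\mathbb R^n$ such that

$$w=Az+q\ge0,\qquad z\ge0,\qquad z^Tw=0. \tag{1}$$

Obstacle, contact and optimal stopping problems lead to (1), often with an $M$-matrix [1].

Bai [2] introduced the modulus-based matrix splitting methods for (1). Wu, Li and Agarwal [3] added a relaxed matrix $R$. With their scaling constant set to 2, their relaxed modulus-based matrix splitting (RMMS) method reads

$$(\Omega+M-R)x^{(l+1)}=(N-R)x^{(l)}+(\Omega-A)|x^{(l)}|-2q, \tag{2}$$

where $A=M-N$ and $\Omega$ is a positive diagonal matrix. They observed that $R$ can speed up the iteration, and they left the optimal choice of parameters open. Since $R$ is unrestricted, $\Omega+M-R$ can be any nonsingular matrix. For a linear system, this much freedom gives the solution in one step. The question is how much it gives for (1).

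Many variants of these methods are surveyed in [4]. Parameters have been optimized within particular families [5–7]. For a symmetric positive definite matrix with condition number $\kappa$, the modulus method with the best scalar $\Omega$ has contraction factor $(\sqrt\kappa-1)/(\sqrt\kappa+1)$ [5]. Giselsson and Boyd [8] showed that this factor is tight for Douglas–Rachford splitting over the smooth strongly convex class. The usual complexity lower bounds [9–11] also range over a class of matrices, to which the method has limited access. They do not apply when $A$ is fixed and every linear operation is allowed.

In this paper we answer the question for each irreducible nonsingular $M$-matrix separately, up to logarithmic factors. The governing quantity is

$$\eta(A)=\rho\big(\mathrm{diag}(A^{-1})^{-1}A^{-1}\big). \tag{3}$$

We allow varying parameters and arbitrary memory, provided that the coefficients depend on $A$ only. Steps are counted in the worst case over $q$ and the starting point. The results are as follows.

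* After a diagonal normalization, every such method needs at least $\sqrt\eta/12$ steps to halve the residual. An explicit method comes within a squared logarithm of this bound (Theorem 3).
* One always has $\eta\le n$, and the upper bound extends to irreducible $H_+$-matrices through the comparison matrix (Corollary 1). The $\sqrt n$ dependence known for interior-point methods [12] is thus reached, up to logarithms, with matrices that can all be factorized before $q$ is known.
* For the grid Laplacians, which include the symmetric test problem of [3], we find the exact order (Theorem 4). It is $\kappa^{1/4}$ in one dimension, $\sqrt{\kappa/\log(2\kappa)}$ in two, and $\sqrt\kappa$ in three or more.

So the order $\sqrt\kappa$ can be beaten on grids of dimension one and two, and no choice of relaxed matrices beats it in higher dimensions. We know of no earlier bounds of this kind for a fixed matrix.

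The proofs use several known ideas. The lower bound adapts the polynomial method of Nisan and Szegedy [13] and Beals et al. [14], together with a second-moment hitting estimate as in [15]. Polynomial approximation also underlies the bounds in [11]. The upper bound combines the Peaceman–Rachford estimate of Lions and Mercier [16], the recursive regularization of Allen-Zhu [17], and restarting under an error bound as in [18].

Section 2 collects notation and lemmas. Section 3 defines the class of methods and the new method. Section 4 proves the general bounds, and Section 5 treats the grid problem. Sections 6 and 7 contain conclusions and a discussion.

## 2. Preliminaries

We write $\|\cdot\|$ for the Euclidean norm, $\rho(\cdot)$ for the spectral radius, $\mathbf 1$ for the vector of ones and $e_i$ for the $i$th unit vector. Inequalities and moduli are entrywise. An $M$-matrix has nonpositive off-diagonal entries and a nonnegative inverse. The comparison matrix $\langle A\rangle$ has diagonal entries $|a_{ii}|$ and off-diagonal entries $-|a_{ij}|$. An $H_+$-matrix has a positive diagonal and an $M$-matrix as its comparison matrix.

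We call $A$ positive definite if $\lambda=\lambda_{\min}((A+A^T)/2)>0$, and then put $\kappa=\|A\|/\lambda$. Symmetry is not assumed. In this case (1) has a unique solution pair $(z(q),w(q))$ [1].

Let $G=(g_{ij})=A^{-1}$. For $S\subseteq\{1,\dots,n\}$, let $G_S$ be the inverse of the principal submatrix of $A$ on $S$, padded with zeros to order $n$. Put

$$\chi(A)=\max_S\|I-AG_S\|.$$

For positive definite $A$ we have $\|G_S\|\le1/\lambda$, and hence $1\le\chi(A)\le1+\kappa$.

We use three standard facts [19,20].

* For an $M$-matrix, $0\le G_S\le G_{S'}$ whenever $S\subseteq S'$.
* For an $H_+$-matrix, $|G_S|$ is at most the corresponding matrix for $\langle A\rangle$.
* (Schur test.) If $X\ge0$, $u>0$, $Xu\le au$ and $X^Tu\le bu$, then $\|X\|^2\le ab$.

A pair $(z,w)$ is *complementary* if $z,w\ge0$ and $z^Tw=0$. Its *residual* is $r=Az+q-w$. Such a pair is the solution pair of LCP$(q-r,A)$. Any two complementary pairs satisfy

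$$(z-z')^T(w-w')\le0. \tag{4}$$

**Lemma 1.** *If $A$ is positive definite, then*

$$\lambda\|z(q)-z(q')\|\le\|q-q'\|,\qquad \|w(q)-w(q')\|\le\chi(A)\|q-q'\|.$$

**Proof.** The first inequality follows by inserting $w-w'=A(z-z')+q-q'$ in (4). In particular, $w(\cdot)$ is continuous. If $S$ is the support of $z(q)$, then $z(q)=-G_Sq$ and $w(q)=(I-AG_S)q$. So $w(\cdot)$ is piecewise linear, and each piece has norm at most $\chi(A)$. □

**Lemma 2** (Markov's inequality [21]). *If a real polynomial $P$ of degree at most $k$ maps $[0,1]$ into an interval of length $b$, then $|P'|\le bk^2$ on $[0,1]$.*

**Lemma 3** ([22], Section 7.3). *Let $X$ be binomial with parameters $2y$ and $1/2$, where $y$ is a positive integer. For every integer $0\le t\le y/4$,*

$$\Pr(X\ge y+t)\ge\tfrac1{15}e^{-8t^2/y}.$$

## 3. Relaxed Modulus-Based Methods

We first define the class over which we optimize.

**Method 1** (general $k$-step scheme). *Fix positive diagonal matrices $\Omega_l$ and arbitrary real matrices $H_l,E_{lj},F_{lj}$, depending only on $A$. Given $q$ and a complementary pair $(z^{(0)},w^{(0)})$, compute for $l=1,\dots,k$*

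$$x^{(l)}=H_lq+\sum_{j<l}\big(E_{lj}z^{(j)}+F_{lj}w^{(j)}\big),$$

$$z^{(l)}=\tfrac12\big(|x^{(l)}|+x^{(l)}\big),\qquad w^{(l)}=\tfrac12\Omega_l\big(|x^{(l)}|-x^{(l)}\big).$$

*The scheme must be consistent: whenever the initial pair solves (1), all later pairs equal it.*

A step is thus one evaluation of a vector modulus, and linear operations are free. Both $x^{(l)}=z^{(l)}-\Omega_l^{-1}w^{(l)}$ and $|x^{(l)}|=z^{(l)}+\Omega_l^{-1}w^{(l)}$ are linear in the pair. Hence Method 1 contains (2) with any prescribed sequence of splittings and relaxed matrices. It also contains projected Jacobi with momentum, and the alternating direction method of multipliers with any prescribed sequence of diagonal penalties.

Let $r^{(l)}$ be the residual of the $l$th pair. For $0<\varepsilon<1$, define $K(A,\varepsilon)$ as the least $k$ for which some $k$-step scheme satisfies

$$\|r^{(k)}\|\le\varepsilon\|r^{(0)}\|$$

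for all $q$ and all complementary initial pairs. Write $K(A)=K(A,1/2)$. Schemes can be composed, so

$$K(A,\varepsilon)\le\lceil\log_2(1/\varepsilon)\rceil\,K(A). \tag{5}$$

The new method is built from averaged modulus iterations. Given a positive definite $B$, vectors $q'$ and $a$, a number $\omega>0$ and an integer $t\ge1$, compute

$$x^0=a-\omega^{-1}w^{(0)},\qquad(\omega I+B)x^{l+1}=(\omega I-B)|x^l|-2q'\quad(0\le l<t), \tag{6}$$

and return

$$\mathcal A(B,q',a,\omega,t)=\frac1{2t}\sum_{l=0}^{t-1}\big(x^{l+1}+|x^l|\big).$$

This takes $t$ steps, each with $\Omega=\omega I$.

**Method 2.** *Let $A$ be positive definite and let $\chi\ge\chi(A)$. Put*

$$J=\lceil\log_2\kappa\rceil,\qquad\Lambda=3J+6,\qquad\sigma_j=2^j\lambda,\qquad A_j=A+(\sigma_j-\lambda)I.$$

1. *Put $q_0=q$ and $y_0=\mathcal A(A,q,z^{(0)},\chi\lambda,\lceil\chi\Lambda^2\rceil)$.*
2. *For $j=1,\dots,J$, put $q_j=q_{j-1}-\sigma_{j-1}y_{j-1}$ and $y_j=\mathcal A(A_j,q_j,y_{j-1},\chi\Lambda\sigma_j,\lceil4\chi\Lambda\rceil)$.*
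3. *Put $x=y_J-\sigma_J^{-1}(A_Jy_J+q_J)$. Return $z=\frac12(|x|+x)$ and $w=\frac12\sigma_J(|x|-x)$.*

If the initial pair solves (1), then by induction it solves every LCP$(q_j,A_j)$, each iteration (6) is constant, and $y_j=z^{(0)}$. So Method 2 is an instance of Method 1. It solves linear systems with only $J+1$ matrices, all of the form $A+cI$.

To compare it with (2), let $R_j=-(\sigma_j-\lambda)I$, and let $\bar y$ be the mean of $y_0,\dots,y_{j-1}$ with weights $\sigma_0,\dots,\sigma_{j-1}$. The iteration at level $j\ge1$ is

$$(\omega I+A-R_j)x^{l+1}=R_j(|x^l|-2\bar y)+(\omega I-A)|x^l|-2q.$$

Replacing $\bar y$ by the current value $\frac12(|x^l|+x^l)$ gives exactly (2) with $M=A$. Method 2 is therefore an RMMS iteration whose relaxation term grows geometrically and refers to an average of earlier iterates.

## 4. Convergence Analysis

We begin with the lower bound. For a unit vector $v$ and $p\in[0,1]$, put

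$$f(p)=\lambda\,\mathbb E\big[v^TG_Sv\big], \tag{7}$$

where each index belongs to $S$ independently with probability $p$.

**Lemma 4.** *Let $A$ be positive definite. Suppose that a $k$-step scheme always reduces the residual by the factor $\varepsilon$. Then some polynomial $P$ of degree at most $k$ satisfies $|P-f|\le\varepsilon$ on $[0,1]$.*

**Proof.** Fix $S$, with indicator vector $\xi$, and let $\Xi=\mathrm{diag}(\xi)$. Take

$$z^{(0)}=\xi,\qquad w^{(0)}=\mathbf 1-\xi,\qquad q=w^{(0)}-Az^{(0)}+r,$$

so that $r^{(0)}=r$. For $r=0$, consistency gives $x^{(l)}=z^{(0)}-\Omega_l^{-1}w^{(0)}$. This vector is positive on $S$ and negative elsewhere. By continuity, these signs persist for small $r$ and all $l\le k$.

Let $\Delta$ denote the change from the case $r=0$. For small $r$,

$$\Delta x^{(l)}=H_lr+\sum_{j<l}\big(E_{lj}\Delta z^{(j)}+F_{lj}\Delta w^{(j)}\big),$$

$$\Delta z^{(l)}=\Xi\,\Delta x^{(l)},\qquad\Delta w^{(l)}=-\Omega_l(I-\Xi)\Delta x^{(l)}.$$

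By induction, $\Delta z^{(k)}=-Q(\xi)r$, where $Q$ is a matrix of polynomials of total degree at most $k$. The same $Q$ serves for all $S$.

Now $r^{(k)}=r+A\Delta z^{(k)}-\Delta w^{(k)}$. The vector $\Delta z^{(k)}$ is supported on $S$, and $\Delta w^{(k)}$ is supported off $S$. Hence

$$G_Sr^{(k)}=G_Sr+\Delta z^{(k)}=(G_S-Q(\xi))r.$$

This holds for all small $r$, so $\|G_S-Q(\xi)\|\le\varepsilon/\lambda$. Take $P(p)=\lambda\,\mathbb E[v^TQ(\xi)v]$. A monomial in $j$ distinct variables has expectation $p^j$, so $P$ has degree at most $k$. □

The lemma also holds for the measure $\|\min(z,Az+q)\|$ used in [3]. For small $r$ that measure equals $\|\Xi r^{(l)}\|$, and $G_S=G_S\Xi$.

**Theorem 1.** *Assume one of the following.*

*(a) $A$ is symmetric positive definite, and $v$ is a unit eigenvector for its smallest eigenvalue $\lambda$.*

*(b) $A$ is an $M$-matrix, and $Av=A^Tv=\lambda v$ for a unit vector $v>0$.*

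*Put $\zeta=\lambda\sum_ig_{ii}v_i^2$. Then $K(A)\ge1/(12\sqrt\zeta)$.*

**Proof.** In case (b), $G\ge0$ gives $\lambda>0$. By the Perron–Frobenius theorem, $\lambda$ is the smallest eigenvalue of $(A+A^T)/2$. So in both cases $A$ is positive definite, $0<\zeta\le1$ and $f(1)=1$. We show that

$$0\le f\le1\ \text{ on }[0,1],\qquad f(1-\zeta)\le\tfrac34. \tag{8}$$

In case (a), $u^TG_Su$ is the maximum of $2u^Ty-y^TAy$ over vectors $y$ supported on $S$. Hence $0\le u^TG_Su\le u^TGu$ for all $u$, which gives $0\le f\le1$. Let $p=1-\zeta$ and

$$u_i=v_i\Big(1-\frac{1-\xi_i}{2\zeta}\Big).$$

Since $u=v$ on $S$, we have $v^TG_Sv=u^TG_Su\le u^TGu$. The $u_i$ are independent, with mean $v_i/2$ and variance at most $v_i^2/(4\zeta)$. Thus $f(1-\zeta)\le\frac14+\frac14$.

In case (b), let $V=\mathrm{diag}(v)$. The matrix $-V^{-1}AV$ has nonnegative off-diagonal entries and row sums $-\lambda$. It generates a continuous-time Markov chain that is killed at the constant rate $\lambda$. Start the chain with the law $(v_i^2)$, independently of $S$.

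Until it leaves $S$, the chain has Green matrix $V^{-1}G_SV$. So its whole path lies in $S$ with probability $\lambda v^TG_Sv$. Therefore

$$f(p)=\mathbb E\,p^Y,\qquad Y=\text{the number of distinct indices visited}, \tag{9}$$

and $0\le f\le1$. Let $L_i$ be the total time spent at $i$. The Markov property gives

$$\mathbb EL_i=\frac{v_i^2}\lambda,\qquad\mathbb E[L_iL_j]=\frac{v_iv_j(g_{ij}+g_{ji})}\lambda.$$

For $p=1-\zeta$, the time $U=\sum_{i\notin S}L_i$ satisfies $\mathbb EU=\zeta/\lambda$ and

$$\mathbb EU^2\le\zeta^2\sum_{i,j}\mathbb E[L_iL_j]+\zeta\sum_i\mathbb EL_i^2=\frac{4\zeta^2}{\lambda^2}.$$

By the Cauchy–Schwarz inequality, $\Pr(U>0)\ge1/4$. This proves (8).

Now apply Lemma 4 with $\varepsilon=1/16$. The polynomial $P$ maps $[0,1]$ into an interval of length $9/8$, and $P(1)-P(1-\zeta)\ge1/8$. Lemma 2 gives $1\le9k^2\zeta$. Finally, $K(A,1/16)\le4K(A)$ by (5). □

We turn to the upper bound.

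**Lemma 5.** *Let $u^TBu\ge\sigma\|u\|^2$ for all $u$, with $\sigma>0$, and let $(z^*,w^*)$ solve LCP$(q',B)$. Suppose that*

$$\sigma\|a-z^*\|\le\alpha,\qquad\|w^{(0)}-w^*\|\le\tau\alpha,$$

*where $\tau>0$. Then $y=\mathcal A(B,q',a,\tau\sigma,t)$ satisfies $\sigma\|y-z^*\|\le\alpha\sqrt{\tau/t}$.*

**Proof.** Put $\omega=\tau\sigma$, $x^*=z^*-w^*/\omega$ and $u_l=\frac12(x^{l+1}+|x^l|)-z^*$. From (6),

$$|x^l|-|x^*|=u_l+\omega^{-1}Bu_l,\qquad x^{l+1}-x^*=u_l-\omega^{-1}Bu_l.$$

Since the modulus is nonexpansive,

$$\|x^l-x^*\|^2-\|x^{l+1}-x^*\|^2\ge\frac4\omega u_l^TBu_l\ge\frac4\tau\|u_l\|^2.$$

Sum over $l$ and use $\|x^0-x^*\|\le2\alpha/\sigma$. Since $y-z^*$ is the mean of the $u_l$, convexity gives $\|y-z^*\|^2\le\tau\alpha^2/(t\sigma^2)$. □

**Theorem 2.** *Let $A$ be positive definite. For every $q$ and every complementary initial pair, Method 2 halves the residual norm in at most $21\chi(J+2)^2$ steps. In particular,*

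$$K(A)\le21\,\chi(A)\,\big(\lceil\log_2\kappa\rceil+2\big)^2.$$

**Proof.** Let $\alpha=\|r^{(0)}\|$, and let $(z_j,w_j)$ solve LCP$(q_j,A_j)$. The symmetric part of $A_j$ has smallest eigenvalue $\sigma_j$. We prove by induction that

$$\sigma_j\|y_j-z_j\|\le\alpha/\Lambda\qquad(0\le j\le J). \tag{10}$$

For $j=0$, this follows from Lemma 1 and Lemma 5 with $\tau=\chi$.

Suppose that (10) holds for all indices $i<j$. Put $u=z_{i+1}-z_i$. Then

$$w_{i+1}-w_i=A_iu+\sigma_i(z_{i+1}-y_i),$$

so (4) gives $2\|u\|^2\le u^T(y_i-z_i)$. Consequently,

$$\|z_{i+1}-z_i\|\le\tfrac12\|y_i-z_i\|,\qquad\|z_{i+1}-y_i\|\le\|y_i-z_i\|. \tag{11}$$

For $i<j$ it follows that

$$\|z_j-y_i\|\le\frac\alpha\Lambda\Big(\frac1{\sigma_i}+\sum_{l>i}\frac1{2\sigma_l}\Big)\le\frac{3\alpha}{2\Lambda\sigma_i}.$$

Hence the vector $s_j=\sum_{i<j}\sigma_i(z_j-y_i)$ satisfies

$$\|s_j\|\le\frac{3j\alpha}{2\Lambda}\le\frac\alpha2. \tag{12}$$

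Since $w_j=Az_j+q+s_j$, the pair $(z_j,w_j)$ solves LCP$(q+s_j,A)$, a problem with the original matrix. The initial pair solves LCP$(q-r^{(0)},A)$. Lemma 1 therefore gives $\|w^{(0)}-w_j\|\le2\chi\alpha$. Also, (11) gives $\sigma_j\|y_{j-1}-z_j\|\le2\alpha/\Lambda$. Apply Lemma 5 with $2\alpha/\Lambda$ in place of $\alpha$ and with $\tau=\chi\Lambda$. This proves (10) for $j$.

Consider the last step of the method. For every $u$,

$$\|(A-\lambda I)u\|^2=\|Au\|^2-2\lambda u^TAu+\lambda^2\|u\|^2\le\|Au\|^2.$$

Thus $\|A_J-\sigma_JI\|\le\|A\|\le\sigma_J$. We have

$$x-(z_J-w_J/\sigma_J)=(I-A_J/\sigma_J)(y_J-z_J),$$

and taking positive parts gives $\|z-z_J\|\le\|y_J-z_J\|$. From $w=\sigma_J(z-x)$ we obtain

$$Az+q-w=(A_J-\sigma_JI)(z-y_J)-s_J-(\sigma_J-\lambda)(z-z_J).$$

By (10) and (12), the norm of this vector is at most $(2+3J/2+1)\alpha/\Lambda=\alpha/2$.

The number of steps is

$$\lceil\chi\Lambda^2\rceil+J\lceil4\chi\Lambda\rceil+1\le\tfrac73\chi\Lambda^2=21\chi(J+2)^2.\qquad\square$$

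The next lemma connects the two bounds.

**Lemma 6.** *Let $A$ be an $M$-matrix, and let $u>0$ satisfy $A^Tu\ge0$. Then $u_ig_{ij}\le g_{ii}u_j$ for all $i,j$, and*

$$\chi(A)^2\le\max_i\frac{(Gu)_i}{g_{ii}u_i}.$$

*Moreover, $\chi(A')\le\chi(A)$ for every $H_+$-matrix $A'$ with $\langle A'\rangle=A$.*

**Proof.** Put $X_S=I-AG_S$. Its rows with indices in $S$ vanish. For $i\notin S$,

$$(X_S)_{ij}=\delta_{ij}-\sum_{l\ne i}a_{il}(G_S)_{lj}. \tag{13}$$

So $X_S\ge0$, and its $i$th row is largest when $S$ contains every index except $i$. For that set,

$$G_S=G-\frac{Ge_ie_i^TG}{g_{ii}},\qquad X_S=\frac{e_ie_i^TG}{g_{ii}}. \tag{14}$$

Hence $(X_Su)_i\le(Gu)_i/g_{ii}$ for every $S$. On the other hand,

$$X_S^Tu=u-G_S^TA^Tu\le u.$$

Applied to (14), this is the first assertion. The Schur test gives the second. Formula (13) also holds for $A'$, and it shows that the modulus of the corresponding matrix is at most $X_S$. This gives the third. □

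Now let $A$ be an irreducible $M$-matrix. Put

$$D=\mathrm{diag}(A),\qquad W=\mathrm{diag}(G),\qquad\varrho=\rho(I-D^{-1}A)<1.$$

The positive matrix $W^{-1/2}GW^{-1/2}$ has Perron root $\eta=\eta(A)$. Let $b$ and $c$ be its right and left unit Perron vectors, and put $\Theta=\mathrm{diag}(\sqrt{c_i/b_i})$. The *normalization* of $A$ is

$$\hat A=D_1AD_2,\qquad D_1=\Theta W^{1/2},\qquad D_2=W^{1/2}\Theta^{-1}. \tag{15}$$

Its inverse has unit diagonal. The unit vector $v$ proportional to $(\sqrt{b_ic_i})$ satisfies $\hat Av=\hat A^Tv=v/\eta$.

The substitution $(z,w,q)\mapsto(D_2^{-1}z,D_1w,D_1q)$ maps problems and schemes for $A$ bijectively to those for $\hat A$. So $K(\hat A)$ is the optimal number of steps for $A$ when the residual is measured by $\|D_1r\|$.

**Theorem 3.** *For every irreducible $M$-matrix $A$, we have $\eta\le\min\{n,(1-\varrho)^{-1}\}$ and*

$$\frac{\sqrt\eta}{12}\ \le\ K(\hat A)\ \le\ 84\sqrt\eta\,\log_2^2\frac4{1-\varrho}. \tag{16}$$

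*Method 2, applied to $\hat A$ with $\chi=\sqrt\eta$, meets the upper bound.*

**Proof.** For $\hat A$ we have $\lambda=\zeta=1/\eta$. Theorem 1(b) gives the lower bound.

Lemma 6 with $u=v$ gives $\chi(\hat A)^2\le\eta$. It also gives $\hat A^{-1}\le V^{-1}\mathbf 1\mathbf 1^TV$ with $V=\mathrm{diag}(v)$, so $\eta\le n$.

The matrix $GD=\sum_{j\ge0}(I-D^{-1}A)^j$ is at least $I$ and has spectral radius $(1-\varrho)^{-1}$. Hence

$$1\le a_{ii}g_{ii}\le(1-\varrho)^{-1}.$$

The left inequality gives $\eta=\rho(GW^{-1})\le\rho(GD)=(1-\varrho)^{-1}$.

The diagonal entries of $\hat A$ are $a_{ii}g_{ii}$. So both $|\hat A|v$ and $|\hat A|^Tv$ are at most $2v/(1-\varrho)$. The Schur test yields $\||\hat A|\|\le2/(1-\varrho)$, and thus $\kappa(\hat A)\le2/(1-\varrho)^2$. Then $J+2\le2\log_2(4/(1-\varrho))$, and Theorem 2 gives the upper bound. □

**Corollary 1.** *Let $A$ be an irreducible $H_+$-matrix, and let $\eta,\varrho,D_1,D_2$ be those of $\langle A\rangle$. Then Method 2, applied to $D_1AD_2$ with $\chi=\sqrt\eta$, halves the residual within the number of steps on the right of (16). When repeated, it converges linearly for every $q$ and every complementary initial pair.*

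**Proof.** Put $B=D_1AD_2$, so that $\langle B\rangle$ is the normalization of $\langle A\rangle$. Then

$$u^TBu\ge|u|^T\langle B\rangle|u|\ge\|u\|^2/\eta,\qquad\|B\|\le\||\langle B\rangle|\|\le\frac2{1-\varrho}.$$

Lemma 6 gives $\chi(B)\le\sqrt\eta$. Apply Theorem 2 and Lemma 1. □

For symmetric matrices, the weights can be removed at a logarithmic cost.

**Corollary 2.** *There are absolute constants $c,C>0$ such that every irreducible symmetric $M$-matrix satisfies*

$$\frac{c\sqrt\eta}{\log(2\kappa)}\le K(A)\le C\sqrt\eta\,\log^3(2\kappa).$$

**Proof.** Here $\Theta=I$, and the diagonal entries of $W$ lie in $[1/\|A\|,1/\lambda]$. So $D_1$ has condition number at most $\sqrt\kappa$. By (5), each of $K(A)$ and $K(\hat A)$ is at most $\lceil\log_2(2\sqrt\kappa)\rceil$ times the other. Also, $1-\varrho=\lambda_{\min}(D^{-1}A)\ge1/\kappa$. Now use (16). □

## 5. The Model Problem

In this section we remove the logarithmic gap for the discrete obstacle problem.

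**Example 1.** Let $d\ge1$, $m\ge2$ and $\mu\ge0$. Index the unknowns by the grid $\{1,\dots,m\}^d$. Let $A$ have diagonal entries $2d+\mu$, entries $-1$ between neighbouring points, and zeros elsewhere. For $d=2$ this is the symmetric case of Example 1 in [3].

Put $h=1/(m+1)$. The eigenvalues of $A$ are

$$\mu+\sum_{l=1}^d\big(2-2\cos(\pi a_lh)\big),\qquad a\in\{1,\dots,m\}^d.$$

The positive unit eigenvector $v$ for $\lambda$ is a product of sines, and $v_i^2\le(2h)^d$. Define

$$\nu=\nu(\kappa)=\begin{cases}\sqrt\kappa,&d=1,\\ \kappa/\log(2\kappa),&d=2,\\ \kappa,&d\ge3.\end{cases}$$

Note that $\nu\ge1$. Below, $c$ and $C$ denote positive constants that depend only on $d$, and $\asymp$ means equality up to such constants.

**Theorem 4.** *For Example 1, uniformly in $m$ and $\mu$,*

$$K(A)\asymp\sqrt\nu.$$

*If $d\ge2$ and $(2\kappa)^{-1}\le\varepsilon\le1/2$, then also*

$$K(A,\varepsilon)\asymp\sqrt\nu\,\log(1/\varepsilon).$$

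**Proof.** If $\mu>1$, then $\kappa\le4d+1$. The assertions then follow from Theorem 2, (5) and $K\ge1$. For $\mu\le1$, put $\ell=\min\{m+1,\mu^{-1/2}\}$, with $\ell=m+1$ if $\mu=0$. Then $\|A\|\asymp1$ and $\kappa\asymp1/\lambda\asymp\ell^2$.

*Step 1: $\chi(A)^2\le C\nu$ for all $\mu\ge0$.* For $\mu>1$ this follows from $\chi(A)\le1+\kappa$, so let $\mu\le1$. Fix a grid point $i$, and let $a=\min_l\min\{i_l,m+1-i_l\}$. By symmetry we may assume that $i_1=a$. Put $b=\min\{a,\lfloor\ell\rfloor\}$.

If $\ell=m+1$, let $\varphi(t)=t(m+1-t)/2$. Otherwise let $\varphi(t)=(1-e^{-\beta t})/\mu$, where $\beta>0$ and $2\cosh\beta=2+\mu$, so that $\beta\le\sqrt\mu$. In both cases $\varphi\ge0$ on $[0,m+1]$, and

$$(2+\mu)\varphi(t)-\varphi(t-1)-\varphi(t+1)\ge1\qquad(1\le t\le m).$$

So $A$ maps the grid function $j\mapsto\varphi(j_1)$ to a vector that is at least $\mathbf 1$. Since $G\ge0$,

$$(G\mathbf 1)_i\le\varphi(a)\le\ell\min\{a,\ell\}\le2\ell b.$$

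Next, let $I_s$ be the indicator vector of the cube $\{j:\|j-i\|_\infty<s\}$. For $s\le b$ this cube lies in the grid. Put

$$u=\sum_{s=1}^b(2s-1)^{1-d}I_s,\qquad\Gamma_b=u_i=\sum_{s=1}^b(2s-1)^{1-d}.$$

Exactly $2d(2s-1)^{d-1}$ lattice edges leave the $s$th cube, and these edge sets are disjoint. Hence $u^TAu=2d\Gamma_b+\mu\|u\|^2$. By the Cauchy–Schwarz inequality,

$$\|u\|\le\sum_{s=1}^b(2s-1)^{1-d/2}\le b\sqrt{\Gamma_b}.$$

Since $\mu b^2\le1$, we obtain $g_{ii}\ge u_i^2/(u^TAu)\ge\Gamma_b/(2d+1)$.

The ratio $b/\Gamma_b$ is nondecreasing in $b$. Lemma 6 with the vector $\mathbf 1$ therefore gives

$$\chi(A)^2\le C\ell^2/\Gamma_{\lfloor\ell\rfloor}\le C\nu.$$

*Step 2: a recursion.* Put $\theta=2^{24}$. We claim that every positive definite $A$ satisfies

$$K(A)\le\lceil64\theta^2\chi(A)\rceil+28\,K(A+\theta\lambda I). \tag{17}$$

Let $\alpha=\|r^{(0)}\|$, and let $(z^*,w^*)$ solve (1). By Lemmas 1 and 5, $\lceil64\theta^2\chi(A)\rceil$ steps produce a vector $y$ with $\theta\lambda\|y-z^*\|\le\alpha/8$.

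Consider LCP$(q-\theta\lambda y,\ A+\theta\lambda I)$. For this problem the initial pair has residual $r^{(0)}+\theta\lambda(z^{(0)}-y)$, of norm at most $(\theta+2)\alpha$. After 28 halvings we have a pair $(z,w)$ whose residual $r'$ satisfies $\|r'\|\le\alpha/8$.

For the same problem, $(z^*,w^*)$ has residual $\theta\lambda(z^*-y)$. The difference $s=r'-\theta\lambda(z^*-y)$ has norm at most $\alpha/4$. Lemma 1 gives $\theta\lambda\|z-z^*\|\le\|s\|$. Therefore

$$\|Az+q-w\|=\|s-\theta\lambda(z-z^*)\|\le\alpha/2.$$

The vector $y$ is linear in $q$ and the preceding pairs, and $y=z^{(0)}$ when $\alpha=0$. So the whole procedure is a consistent scheme, and (17) follows.

*Step 3: the upper bounds.* Iterate (17). All matrices that occur belong to Example 1, and their condition numbers satisfy

$$\kappa_j-1=(\kappa-1)(1+\theta)^{-j}.$$

Stop at the first index $j_0$ with $\kappa_{j_0}\le2$. There Theorem 2 gives $K\le C$.

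For $j<j_0$ we have $\kappa_j\le2\kappa(1+\theta)^{-j}$. Also, $\nu(t)\le C\nu(\kappa)\sqrt{t/\kappa}$ for $1\le t\le\kappa$. By Step 1, the $j$th matrix has $\chi\le C\sqrt\nu\,64^{-j}$. Moreover, $28^{j_0}\le28\kappa^{1/4}\le C\sqrt\nu$. Hence

$$K(A)\le C\sqrt\nu\sum_{j\ge0}(28/64)^j+C\,28^{j_0}\le C\sqrt\nu.$$

The upper bound for $K(A,\varepsilon)$ follows from (5).

*Step 4: the lower bound for $d=1$.* The eigenvalues are at least $\mu+4a^2h^2$ for $a=1,\dots,m$. So

$$\zeta\le2h\lambda\,\mathrm{tr}\,G\le2h\lambda\sum_{a\ge1}\frac1{\mu+4a^2h^2}\le C\lambda\ell\le\frac C\nu.$$

Theorem 1 gives $K(A)\ge c\sqrt\nu$.

*Step 5: the number of visited points for $d\ge2$.* We use the chain from (9). Its killing time is independent of its motion. Without killing it is stationary, with transition matrices $V^{-1}e^{-t(A-\lambda I)}V$.

We have $\cos(\pi h)-\cos(\pi ah)\ge2(a-1)^2h^2$ for $1\le a\le m$. So the positions of the unkilled chain at two times $t$ apart coincide with probability at most

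$$(2h)^d\,\mathrm{tr}\,e^{-t(A-\lambda I)}\le\Big(2h\sum_{a\ge0}e^{-4th^2a^2}\Big)^d\le(2h+t^{-1/2})^d.$$

Let $1\le u\le2\log(2\kappa)$ and $T=u/\lambda$. Let $L_i'$ be the time that the unkilled chain spends at $i$ before $T$. Using $h^2\le C\lambda\le C/\kappa$, we get

$$\mathbb E\sum_i(L_i')^2\le2T\int_0^T\min\{1,(2h+t^{-1/2})^d\}\,dt\le CT\kappa/\nu.$$

With probability at least $1/2$, the sum $\sum_i(L_i')^2$ is at most twice this bound. By the Cauchy–Schwarz inequality, at least $T^2/\sum_i(L_i')^2$ points are visited before $T$. The chain survives until $T$ with probability $e^{-u}$. Hence there is $c_1>0$, depending only on $d$, such that

$$\Pr(Y\ge c_1u\nu)\ge\tfrac12e^{-u}. \tag{18}$$

*Step 6: the lower bound for $d\ge2$.* Let $k=K(A,e^{-7u})$, and let $P$ be the polynomial of Lemma 4. Define $Z$ so that, given $Y$, the variable $Z+Y$ is binomial with parameters $2Y$ and $1/2$. By (9),

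$$\psi(t):=f(\cos^2(t/2))=\sum_j\Pr(Z=j)\,e^{\mathrm ijt}.$$

Let $\Phi_k$ be the Fejér operator, which multiplies the $j$th Fourier coefficient by $\max\{0,1-|j|/k\}$. It has norm one in the maximum norm. So the de la Vallée Poussin operator $\Psi=2\Phi_{2k}-\Phi_k$ has norm at most 3. Its multipliers lie in $[0,1]$, equal 1 for $|j|\le k$, and vanish for $|j|\ge2k$. In particular, $\Psi$ fixes $P(\cos^2(t/2))$. Therefore

$$\Pr(|Z|\ge2k)\le(\psi-\Psi\psi)(0)\le4e^{-7u}. \tag{19}$$

Suppose that $k\le c_2u\sqrt\nu$, where $c_2=\min\{c_1/8,\sqrt{c_1/32}\}$. On the event in (18) we have $Y\ge8k$ and $32k^2/Y\le u$. Lemma 3, applied to both tails, then gives

$$\Pr(|Z|\ge2k)\ge\tfrac1{15}e^{-2u}.$$

This contradicts (19), because $e^{5u}>60$. Hence $K(A,e^{-7u})>c_2u\sqrt\nu$.

If $\varepsilon\le e^{-7}$, take $u=\frac17\log(1/\varepsilon)$. Otherwise take $u=1$ and use $K(A,e^{-7})\le11K(A)\le11K(A,\varepsilon)$. □

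For $\mu=0$ we have $\kappa\asymp m^2$, and Theorem 4 gives Table 1.

**Table 1.** Optimal number of steps that halves the residual in Example 1 with $\mu=0$.

| Dimension | Order of $\sqrt\kappa$ | Order of $K(A)$ |
|---|---|---|
| $d=1$ | $m$ | $\sqrt m$ |
| $d=2$ | $m$ | $m/\sqrt{\log m}$ |
| $d\ge3$ | $m$ | $m$ |

In particular, no choice of $\Omega$, $M$ and $R$ in (2) that depends on $A$ alone has a mesh-independent worst-case step count.

## 6. Conclusions

For each irreducible $M$-matrix, the best scheme with coefficients depending only on $A$ halves the normalized residual in $\sqrt{\eta(A)}$ steps, up to a constant and a squared logarithm. Method 2 achieves this from every starting pair. After normalization it uses only multiples of the identity as relaxed matrices, so dense relaxed matrices can improve on it by at most that logarithmic factor. For the grid Laplacians, the optimal order is determined in every dimension.

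## 7. Discussion

The lower bounds concern the worst case over $q$ and the starting pair, and their proofs use scattered contact sets. Particular right-hand sides may be much easier. Methods that rebuild their linear operators from the iterates, such as monotone multigrid [23] and active set methods [24], lie outside Method 1. A sequential projected sweep counts as one step for each group of components updated together.

The upper bounds count steps, each of which involves at most one linear solve. They do not count arithmetic operations. The constants have not been optimized, and the one in Theorem 4 is very large. We have made no numerical experiments.

Two questions remain open. The first is whether the squared logarithm in (16) can be removed for all irreducible $M$-matrices. The second is whether (2) itself, with varying parameters but without averages of earlier iterates, can reach the optimal order.

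## References

1. Cottle, R.W.; Pang, J.-S.; Stone, R.E. *The Linear Complementarity Problem*; Academic Press: San Diego, CA, USA, 1992.
2. Bai, Z.-Z. Modulus-based matrix splitting iteration methods for linear complementarity problems. *Numer. Linear Algebra Appl.* **2010**, *17*, 917–933.
3. Wu, S.; Li, C.; Agarwal, P. Relaxed modulus-based matrix splitting methods for the linear complementarity problem. *Symmetry* **2021**, *13*, 503.
4. Kumar, B.; Sengar, A.K.S.; Deepmala. Projection-based and modulus-based equivalent reformulations of the linear complementarity problem and corresponding iterative methods: A review. *arXiv* **2026**, arXiv:2611.23948.
5. Dong, J.-L.; Jiang, M.-Q. A modified modulus method for symmetric positive-definite linear complementarity problems. *Numer. Linear Algebra Appl.* **2009**, *16*, 129–143.
6. Hadjidimos, A.; Tzoumas, M. Nonstationary extrapolated modulus algorithms for the solution of the linear complementarity problem. *Linear Algebra Appl.* **2009**, *431*, 197–210.
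7. Hadjidimos, A.; Lapidakis, M.; Tzoumas, M. On iterative solution for linear complementarity problem with an $H_+$-matrix. *SIAM J. Matrix Anal. Appl.* **2012**, *33*, 97–110.
8. Giselsson, P.; Boyd, S. Linear convergence and metric selection for Douglas–Rachford splitting and ADMM. *IEEE Trans. Autom. Control* **2017**, *62*, 532–544.
9. Nemirovsky, A.S.; Yudin, D.B. *Problem Complexity and Method Efficiency in Optimization*; Wiley: New York, NY, USA, 1983.
10. Dereziński, M.; Epperly, E.N.; Meyer, R.A. The matrix-vector complexity of $Ax=b$. *arXiv* **2026**, arXiv:2602.04842.
11. Arjevani, Y.; Shamir, O. On the iteration complexity of oblivious first-order optimization algorithms. In *Proceedings of the 33rd International Conference on Machine Learning*, 2016.
12. Kojima, M.; Mizuno, S.; Yoshise, A. A polynomial-time algorithm for a class of linear complementarity problems. *Math. Program.* **1989**, *44*, 1–26.
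13. Nisan, N.; Szegedy, M. On the degree of Boolean functions as real polynomials. *Comput. Complex.* **1994**, *4*, 301–313.
14. Beals, R.; Buhrman, H.; Cleve, R.; Mosca, M.; de Wolf, R. Quantum lower bounds by polynomials. *J. ACM* **2001**, *48*, 778–797.
15. Benjamini, I.; Pemantle, R.; Peres, Y. Martin capacity for Markov chains. *Ann. Probab.* **1995**, *23*, 1332–1346.
16. Lions, P.-L.; Mercier, B. Splitting algorithms for the sum of two nonlinear operators. *SIAM J. Numer. Anal.* **1979**, *16*, 964–979.
17. Allen-Zhu, Z. How to make the gradients small stochastically: Even faster convex and nonconvex SGD. In *Advances in Neural Information Processing Systems 31*, 2018.
18. Applegate, D.; Hinder, O.; Lu, H.; Lubin, M. Faster first-order primal-dual methods for linear programming using restarts and sharpness. *Math. Program.* **2023**, *201*, 133–184.
19. Berman, A.; Plemmons, R.J. *Nonnegative Matrices in the Mathematical Sciences*; Academic Press: New York, NY, USA, 1979.
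20. Frommer, A.; Mayer, G. Convergence of relaxed parallel multisplitting methods. *Linear Algebra Appl.* **1989**, *119*, 141–152.
21. Cheney, E.W. *Introduction to Approximation Theory*; McGraw-Hill: New York, NY, USA, 1966.
22. Matoušek, J.; Vondrák, J. *The Probabilistic Method*; Lecture Notes, Charles University: Prague, Czech Republic, 2008.
23. Kornhuber, R. Monotone multigrid methods for elliptic variational inequalities I. *Numer. Math.* **1994**, *69*, 167–184.
24. Hintermüller, M.; Ito, K.; Kunisch, K. The primal-dual active set strategy as a semismooth Newton method. *SIAM J. Optim.* **2002**, *13*, 865–888.
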